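# MARKOWITZ PORTFOLIOS ARE OPTIMAL DATA MIXTURES FOR EVERY MODEL UNTIL SINGLE SKILLS BECOME DETECTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient-based dataset selection computes a mixture at one small frozen model and uses it to train other models to completion, although its justification is a Taylor expansion of a single update. We give a guarantee for complete training. In our setting, auxiliary datasets and targets perturb the pretraining distribution by linear combinations of independent random skills, which share a covariance and need not be Gaussian. We prove that every mixture with nonnegative target alignment is dominated by a point on the $\ell_1$ path of nonnegative Multi-Target Kernel Mean Matching (MT-KMM). The point is the same for every architecture, loss and training algorithm, so mixture search reduces to tuning one scalar. The relative error is $O(\sqrt\varepsilon)$, where $\varepsilon$ bounds the size of the perturbations and the information that the training set carries about any one skill. It does not depend on model size, smoothness or training time. We also prove a capital asset pricing identity for arbitrary training algorithms, and show that no fixed curriculum saves more than a logarithmic factor in budget over an allocation read from the signed path. The budget condition is sharp up to a logarithm. The proofs rest on a dimension-free inequality: below the threshold, the posterior mean of every additive statistic of the skills is nearly linear in the data.

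## 1 INTRODUCTION

Post-training mixtures are usually chosen with one model and used with another. Anonymous (2027), building on Zeng et al. (2026), choose them by portfolio optimization. Gradient alignment with a preference-weighted target serves as the return, and the Gram matrix of auxiliary gradients serves as the risk. Their method, MT-KMM, uses gradients from a frozen model with about a billion parameters. Its mixtures outperform their baselines on models up to seventy times larger.

The available theory does not explain this. The objective is derived for one gradient step with an isotropic Hessian, and the guarantees say that estimated scores approach population scores. They do not address whether the population scores give a good mixture after training, or why the answer should carry over to another model.

We answer both questions in a model where datasets are different combinations of the same random skills. If the losses were jointly Gaussian and observed exactly, a mean–variance rule would follow from linear regression. The difficulty is that skills may be sparse or discrete, and an arbitrary training algorithm can look for such structure in its samples. We show that it gains almost nothing by doing so until the budget is nearly large enough to detect a single skill.

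Our contributions are: **(i)** a proof that the MT-KMM path contains a near-optimal mixture for every model, with an extension to curricula; **(ii)** a pricing identity and a mixture comparison for training algorithms that are left unchanged; and **(iii)** a dimension-free linearity theorem and Gaussian coupling, with an example showing that their range is sharp up to a logarithm.

## 2 RELATED WORK

**Mixture optimization.** Zeng et al. (2026) and Anonymous (2027) analyze the estimation of one-step scores, and Das et al. (2026) study the bias of short lookahead. Chanda et al. (2026) also connect task affinities to mean–variance design. Mixing laws have been fitted empirically (Ye et al., 2025) and derived for particular learners (Dai & Zheng, 2026). Thudi et al. (2025) show that mixing becomes convex as the model class approaches the Bayes predictor. Our results allow any model class and a finite training set.

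**Random models of transfer.** The closest work is Jeong & Rothenhäusler (2024). Under dense random distribution shifts, they show that the asymptotic excess risk of weighted empirical risk minimization is quadratic in the weights, so the best weights do not depend on the loss. Their analysis concerns smooth problems of fixed dimension. Ours is nonasymptotic, covers every training algorithm, and locates the budget at which the conclusion fails. Our covariance structure is that of multi-task Gaussian processes (Bonilla et al., 2008), without Gaussianity. Sec. A credits the tools we use.

## 3 PRELIMINARIES

**Setup.** Examples lie in a finite set $\mathcal X$, such as token sequences of bounded length. No bound depends on $|\mathcal X|$. Let $P_0$ be a pretraining distribution with full support. Let $\mathcal H$ be the space of functions with $P_0$-mean zero, with the $L^2(P_0)$ inner product.

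A *model* is any parameter set with a loss $\ell(x;\theta)$ and an initial point $\theta_0$. Write $L_0(\theta):=\mathbb E_{P_0}\ell(x;\theta)$ and $\ell_\theta:=\ell(\cdot;\theta)-L_0(\theta)\in\mathcal H$. The risk under a distribution $(1+f)P_0$ is then $L_0(\theta)+\langle f,\ell_\theta\rangle$.

A *training algorithm* $\mathcal A$ is any randomized map from a training set $D=(x_1,\dots,x_n)$ to a parameter $\hat\theta$ for which the expectations below are finite. This includes any optimizer run for any number of epochs. The letters $C,c>0$ denote universal constants.

### 3.1 DATASETS AS PORTFOLIOS OF SKILLS

**Assumption 3.1** (Skill model). The skills $Z_1,\dots,Z_S$ are independent centered random elements of $\mathcal H$ with a common covariance operator $\Sigma$. They satisfy $\|Z_k\|\le1$ and $\mathbb EZ_k(x)^2\le1$ for every $x$. For deterministic loadings $a_i,b_r\in\mathbb R^S$, the $N$ auxiliary and $M$ target distributions are
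$$P_i=\Big(1+\sum_ka_{ik}Z_k\Big)P_0,\qquad P_{\mathrm{tar},r}=\Big(1+\sum_kb_{rk}Z_k\Big)P_0,$$
and $P_i\ge\frac23P_0$ almost surely.

The model and algorithm may depend on the loadings and on the laws of the skills. They see the realized skills only through $D$.

**Assumption 3.2** (No single skill is detectable). With
$$\delta:=n\max_i\|a_i\|_\infty^2,\qquad\varepsilon:=\delta+\max_i\|a_i\|_2,$$
we have $\varepsilon\log(e+n)\le c$.

One example is a topic model $P_i=\sum_k\pi_{ik}Q_k$ with $\pi_{ik}=O(1/S)$. The topics $Q_k$ may be i.i.d. from any law with mean $P_0$ and densities $dQ_k/dP_0\in[2/3,2]$. Then $\varepsilon=O(n/S^2+S^{-1/2})$, so budgets up to order $S^2/\log S$ are allowed.

Fix a preference $\alpha\in\Delta_M$, and put $b:=\sum_r\alpha_rb_r$ and $f_{\rm tar}:=\sum_kb_kZ_k$, where $b_k$ now denotes the $k$-th entry of $b$. A *mixture* is a vector $w\ge0$ with $\sum_iw_i\le1$. Any remaining mass is replayed from $P_0$. Its distribution is $P_w=(1+f_w)P_0$, where $f_w$ has loadings $a_w:=\sum_iw_ia_i$.

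A *schedule* $\omega=(w_1,\dots,w_n)$ is a deterministic list of mixtures. Given the skills, the examples $x_t\sim P_{w_t}$ are independent. We identify a mixture with the constant schedule. The objective is the expected preference-weighted target loss after training,
$$\mathcal R(\mathcal A,\omega):=\mathbb E\big[L_0(\hat\theta)+\langle f_{\rm tar},\ell_{\hat\theta}\rangle\big].$$
By Cauchy–Schwarz, the expectation of the second term is bounded in absolute value by
$$\Gamma(\mathcal A,\omega):=\tau\,\big(\mathbb E\|\ell_{\hat\theta}-\ell_{\theta_0}\|^2\big)^{1/2},\qquad\tau^2:=\mathbb E\|f_{\rm tar}\|^2.$$
We measure errors relative to $\Gamma$.

### 3.2 THE MT-KMM PATH

Define $K_{ij}:=\langle a_i,a_j\rangle$ and $\beta_i:=\langle a_i,b\rangle$. We assume $K\succ0$ and $\beta_{\max}:=\max_i\beta_i>0$. A mixture has *return* $\mu_w:=\beta^\top w$ and *variance* $\sigma_w^2:=w^\top Kw$.

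These are the population gradient statistics of any differentiable frozen model. Let $J\varphi:=\mathbb E_{P_0}[\varphi\nabla_\theta\ell]$ at that model. The gradient of dataset $i$, minus the pretraining gradient, is $g_i=\sum_ka_{ik}JZ_k$. The same holds for the target, so
$$\mathbb E\langle g_i,g_j\rangle=K_{ij}\operatorname{tr}(J\Sigma J^*),\qquad\mathbb E\langle g_i,g_{\rm tar}\rangle=\beta_i\operatorname{tr}(J\Sigma J^*).$$
The frozen model contributes only a common factor.

For $0\le\gamma<\beta_{\max}$, let
$$u_\gamma:=\arg\min_{u\ge0}\ \tfrac12u^\top Ku-\beta^\top u+\gamma\|u\|_1,\qquad p_\gamma:=u_\gamma/\|u_\gamma\|_1.\tag{1}$$
This is the penalized objective and proportional allocation of Anonymous (2027), with raw gradients and with nonnegativity imposed inside the program. A positive common factor in $(K,\beta)$ does not change the path $\{p_\gamma\}$.

## 4 OPTIMALITY OF MT-KMM FOR COMPLETE TRAINING

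Assumptions 3.1 and 3.2 are in force in Secs. 4.1–4.3.

### 4.1 WHAT THE TRAINING SET REVEALS

The target enters $\mathcal R$ only through the posterior mean $m_\omega(D):=\mathbb E[f_{\rm tar}\mid D]$. For $\lambda\ge0$, define
$$v_\omega(\lambda):=\max_{\zeta\in\mathbb R^n}\Big\{\lambda\big(2\beta^\top u-u^\top Ku\big)-\|\zeta\|^2\ :\ u=\sum_t\zeta_tw_t\Big\}.\tag{2}$$
For a constant schedule,
$$v_w(\lambda)=\frac{n\lambda^2\mu_w^2}{1+n\lambda\sigma_w^2}.\tag{3}$$

**Theorem 4.1** (Universal law of the posterior mean). *For every schedule $\omega$, the training set can be coupled with $G\sim\mathcal N(0,v_\omega(\Sigma))$ so that*
$$\mathbb E\langle m_\omega(D)-G,\varphi\rangle^2\le C\varepsilon\,\mathbb E\langle f_{\rm tar},\varphi\rangle^2\qquad\text{for all }\varphi\in\mathcal H.$$

*Remark 4.1.* The theorem covers budgets at which substantial learning occurs. In the topic model, suppose that $\Sigma$ has $d$ nonzero eigenvalues of order $1/d$. Then Eq. (3) saturates at $n\asymp dS$, which is allowed whenever $d\ll S/\log S$. The proof is in Sec. B.3.

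### 4.2 THE PATH DOMINATES OTHER MIXTURES

We adapt the comparison of experiments of Blackwell (1953). Say that $\omega'$ *dominates* $\omega$ if there is one randomized map $\mathsf Q$ between training sets such that, for every model and every algorithm,
$$\big|\mathcal R(\mathcal A\circ\mathsf Q,\omega')-\mathcal R(\mathcal A,\omega)\big|\le C\sqrt\varepsilon\;\Gamma(\mathcal A,\omega).\tag{4}$$
Thus any target loss reachable from $\omega$ is nearly reachable from $\omega'$ with the same model.

**Theorem 4.2** (Optimality of the MT-KMM path). *Every $w\in\Delta_N$ with $\mu_w\ge0$ is dominated by some $p_\gamma$, where $\gamma$ depends only on $(K,\beta,w)$.*

*In particular, suppose that a model satisfies $\|\ell_\theta-\ell_{\theta_0}\|^2\le B\,(L_0(\theta)-L_0(\theta_0))$ for all $\theta$. Then*
$$\inf_{\gamma,\,\mathcal A}\mathcal R(\mathcal A,p_\gamma)\ \le\inf_{w\in\Delta_N:\,\mu_w\ge0}\ \inf_{\mathcal A}\mathcal R(\mathcal A,w)+CB\sqrt\varepsilon\,\tau^2.\tag{5}$$

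*Remark 4.2.* In the topic model, $\mu_w\ge0$ always holds. The condition for Eq. (5) requires no convexity. It holds for cross-entropy when the pretrained model equals $P_0$ and log-likelihood ratios are bounded. It also holds, with $B=4$, for the *quadratic score* $\ell(x;\theta)=\|\theta\|^2-2\theta(x)$ on any subset of $\mathcal H$ containing $\theta_0=0$. For that score, $\tau^2$ is the gain from learning the target exactly.

A curriculum can reveal which source produced each example, so it can be more informative than a static mixture. For $\vartheta>0$, let
$$u(\vartheta):=\arg\min_{u\in\mathbb R^N}\ u^\top Ku-2\beta^\top u+\vartheta\|u\|_1^2.$$
This solves Eq. (1) without the sign constraint, at $\gamma=\vartheta\|u(\vartheta)\|_1$.

**Theorem 4.3** (Comparison with curricula).

*(a) Suppose that $\Sigma$ has only one distinct nonzero eigenvalue $\lambda$ and that $u:=u(1/(n\lambda))\ge0$. Then the static mixture $u/\|u\|_1$ dominates every schedule of length $n$.*

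*(b) In general, let $u^j:=u(2^j/n)$ for $0\le j\le\lfloor\log_2n\rfloor$, and draw*
$$n_i:=\Big\lceil2n\max_j|u_i^j|/\|u^j\|_1\Big\rceil$$
*examples from dataset $i$. This schedule has length at most $2n(1+\log_2n)+N$. If Assumption 3.2 holds at its length, it dominates every schedule of length $n$, with $\varepsilon$ evaluated at the larger length.*

*Remark 4.3.* The allocation in (b) uses only $(K,\beta,n)$ and needs no tuning. It samples datasets with negative scores instead of discarding them. Both theorems are proved in Sec. B.4.

### 4.3 UNMODIFIED TRAINING ALGORITHMS

The next result uses no preprocessing map. Let $L_w$ be the risk under $P_w$. Define the *specialization* $\Psi(\mathcal A,w):=\mathbb E[L_0(\hat\theta)-L_w(\hat\theta)]$, which measures how much better the trained model does on its own mixture than on $P_0$.

**Theorem 4.4** (Pricing identity and direct comparison). *Let $\mathcal A$ be any training algorithm for any model, and let $w\ne0$ be a mixture.*

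*(a) We have*
$$\Big|\mathcal R(\mathcal A,w)-\mathbb EL_0(\hat\theta)+\frac{\beta^\top w}{w^\top Kw}\,\Psi(\mathcal A,w)\Big|\le C\sqrt\varepsilon\,\Gamma(\mathcal A,w).$$

*(b) If $\sigma_{w'}=\sigma_w=\sigma$, the laws of the two training sets are within Hellinger distance $C\sqrt{\delta n\sigma^2}$, and*
$$\Big|\mathcal R(\mathcal A,w')-\mathcal R(\mathcal A,w)+\frac{\mu_{w'}-\mu_w}{\sigma^2}\,\Psi(\mathcal A,w)\Big|\le C\big(\sqrt\varepsilon+(\delta n\sigma^2)^{1/4}\big)\,\overline\Gamma.$$
*Here $\overline\Gamma$ is the larger, over the two mixtures, of the $L^4$ norms of $|L_0(\hat\theta)-L_0(\theta_0)|+\tau\|\ell_{\hat\theta}-\ell_{\theta_0}\|$.*

*(c) If $w\in\Delta_N$ has variance at most that of some point on the path, there is $w'=\rho p_\gamma$ with $0<\rho\le1$, $\sigma_{w'}=\sigma_w$ and $\mu_{w'}\ge\mu_w$.*

*Remark 4.4.* Part (a) is the analogue of the capital asset pricing model (Sharpe, 1964). Applied to each target, it says that the $M$ transfer terms are proportional to the frozen alignments, with a factor common to all targets. By (b) and (c), any algorithm with $\Psi\ge0$ does at least as well, up to the stated error, on an MT-KMM mixture with replay. In the topic model that error vanishes for $n\ll S^{3/2}$. The proof is in Sec. B.5.

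### 4.4 THE BUDGET CONDITION IS NEEDED

**Theorem 4.5** (Failure once skills are detectable). *For every $\eta\in(0,1)$ there are instances of Assumption 3.1 with two auxiliary datasets, arbitrarily many i.i.d. skills, arbitrarily small $\max_i\|a_i\|_2$ and $\delta\le C/\eta^2$, with the following property. For the quadratic score on $\mathcal H$, no algorithm trained on any $p_\gamma$ lowers the expected target loss by more than $\eta\tau^2$. Some algorithm trained on a dataset with zero return lowers it by at least $(1-\eta)\tau^2$.*

*Remark 4.5.* Our guarantees hold for $\delta\le c/\log(e+n)$, so the threshold is located up to a logarithm. The proof is in Sec. B.6.

## 5 CONCLUSION

In the skill model, frozen gradients determine a one-parameter family of mixtures that is near-optimal for all models and training algorithms, until single skills become detectable. The result requires independent skills with a common covariance and datasets close to the pretraining distribution. It concerns population raw-gradient statistics and schedules fixed in advance, and we do not claim that $\mathsf Q$ is efficiently computable. Signed features, adaptive schedules and the remaining logarithm are left open.

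## A ADDITIONAL RELATED WORK

**Portfolios and optimal design.** The frontier geometry in Lem. B.6 and the use of a riskless asset are classical (Markowitz, 1952; Tobin, 1958). Chamberlain (1983) characterizes when mean and variance determine every expected utility. Eq. (3) has the form of a linear credibility formula (Bühlmann, 1967). The link between optimal allocation and a squared $\ell_1$ penalty comes from Elfving (1952) and Sagnol & Pauwels (2019). Our contribution is to show that these linear calculations govern nonlinear training.

**Sums of independent variables.** Dembo et al. (2001) compute the maximal correlation between partial sums, and Johnson (2020) relates the next eigenvalue to convergence of Fisher information. Thm. B.3 bounds a related quantity without dependence on dimension. Zhai (2018) and Eldan et al. (2020) bound the total transport cost in high-dimensional central limit theorems. Lem. B.4 treats smoothed sums and controls the error in every direction under one coupling. Its last step follows Otto & Villani (2000).

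## B PROOFS

**Proof sketch.** The expectation of any statistic of the data is a very smooth function of the sampling distributions. We show that the additive part of such a function is nearly linear in the skills. Bounding a Taylor remainder for each skill would produce errors that add up over skills. The Euler–Maclaurin formula instead produces differences of derivatives, which can be summed by orthogonality. Linearity of posterior means and the Gaussian coupling follow. It then remains to compare Gaussian covariances.

Tensor norms below are Hilbert–Schmidt norms.

### B.1 THE ADDITIVE PART OF A SMOOTH FUNCTION

**Lemma B.1.** *Let $X=\sum_kX_k$ be a finite sum of independent centered vectors in a Euclidean space. Suppose that $\|X_k\|^2\le\delta$ and $\delta\log(e+s)\le c$, where $s:=\mathbb E\|X\|^2$. Let $H$ be an entire function, possibly vector-valued, with $\mathbb E\|\nabla^qH(X)\|^2\le4^qq!$ for all $q\ge1$. Put*
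$$V:=\mathbb E\nabla H(X),\qquad r_k:=\mathbb E[H(X)\mid X_k]-\mathbb EH(X)-VX_k.$$
*Then $\sum_k\mathbb E\|r_k\|^2\le C\delta$.*

*Proof.* Let $H_k(x):=\mathbb EH(x+X-X_k)$, which is entire. The variables $\nabla^qH_k(X_k)-\mathbb E\nabla^qH(X)$ are projections of $\nabla^qH(X)$ onto mutually orthogonal subspaces. Bessel's inequality gives
$$\sum_k\mathbb E\|\nabla^qH_k(X_k)-\mathbb E\nabla^qH(X)\|^2\le4^qq!.\tag{6}$$

Let $X_k'$ be an independent copy of $X_k$. Set $\Delta_k:=X_k-X_k'$ and $\phi_k(y):=H_k(X_k'+y\Delta_k)$. For a family $(\xi_k)$, write $[\![\xi]\!]:=(\sum_k\mathbb E\|\xi_k\|^2)^{1/2}$. Then
$$2[\![r]\!]^2=[\![\phi(1)-\phi(0)-V\Delta]\!]^2.$$

Let $Q=2p+1$ be the largest odd integer at most $1/(64\delta)$. The Euler–Maclaurin formula for $\int_0^1\phi_k'$ reads
$$\phi_k(1)-\phi_k(0)=\frac{\phi_k'(0)+\phi_k'(1)}2-\sum_{j=1}^p\frac{B_{2j}(0)}{(2j)!}\big(\phi_k^{(2j)}(1)-\phi_k^{(2j)}(0)\big)+\int_0^1\frac{B_{2p}(y)}{(2p)!}\phi_k^{(Q)}(y)\,dy.$$
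The Bernoulli polynomials satisfy $|B_{2j}(y)|\le(2j)!$ on $[0,1]$.

Put $A_q:=((16\delta)^qq!)^{1/2}$. Since $\|\Delta_k\|^2\le4\delta$, Eq. (6) yields
$$[\![\tfrac12(\phi'(0)+\phi'(1))-V\Delta]\!]\le A_1,\qquad[\![\phi^{(q)}(1)-\phi^{(q)}(0)]\!]\le2A_q.$$
We have $A_1=4\sqrt\delta$ and $A_q\le A_{q-1}/2$ for $q\le Q$. These terms therefore contribute at most $C\sqrt\delta$.

For the remainder, split $\nabla^qH_k(X_k')$ into its mean and its centered part. Eq. (6) and $\sum_k\mathbb E\|\Delta_k\|^2=2s$ give
$$[\![\phi^{(q)}(0)]\!]\le(1+\sqrt{s/\delta})A_q\qquad(q\ge1).$$
The inequality $(Q+j)!\le2^{Q+j}Q!\,j!$ gives $A_{Q+j}\le2^{-Q/2}\sqrt{j!}$. Expanding $\phi_k^{(Q)}$ at zero, we obtain for $y\in[0,1]$
$$[\![\phi^{(Q)}(y)]\!]\le(1+\sqrt{s/\delta})\sum_{j\ge0}\frac{A_{Q+j}}{j!}\le C(1+\sqrt{s/\delta})\,2^{-1/(128\delta)}.$$
This is at most $C\sqrt\delta$ when $c$ is small enough. □

### B.2 LINEARITY OF POSTERIOR MEANS

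For $F=(f_1,\dots,f_n)\in\mathcal H^n$ and a real statistic $g(D)$, define the polynomial
$$H(F):=\int g\prod_t\big(1+f_t(x_t)\big)\,dP_0^{\otimes n}.$$

**Lemma B.2.** *Suppose that $f_t\ge-1/2$ for all $t$. Let $g_I$, for $I\subseteq[n]$, be the Hoeffding components of $g$ under $P_F:=\bigotimes_t(1+f_t)P_0$. Then, for $q\ge1$,*
$$\frac{\|\nabla^qH(F)\|^2}{q!}\le\sum_{|I|=q}\|g_I\|^2_{L^2(P_0^{\otimes I})}\le2^q\operatorname{Var}_Fg.$$

*Proof.* Since $H$ is affine in each $f_t$, the tensor $\nabla^qH$ consists of $q!$ copies of one block for each set $I$ of size $q$. That block is the form
$$(\varphi_t)_{t\in I}\mapsto\int\mathbb E_F[g\mid x_I]\prod_{t\in I}\varphi_t(x_t)\,dP_0^{\otimes I}.$$
Each $\varphi_t$ has $P_0$-mean zero, so components that omit a variable of $I$ contribute nothing. We may thus replace $\mathbb E_F[g\mid x_I]$ by $g_I$, which proves the first inequality. The second follows from $P_0\le2(1+f_t)P_0$ and orthogonality of the components under $P_F$. □

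For a schedule, write $a_t:=a_{w_t}$ and $f_t:=f_{w_t}$. Then $F=\sum_kX_k$ with $X_k:=(a_{tk}Z_k)_{t\le n}$, and
$$\|X_k\|^2\le\delta,\qquad\mathbb E\|F\|^2\le n,\qquad\mathbb Ef_t(x)^2\le\varepsilon^2.$$
Each $x_t$ has marginal law $P_0$. Let $\Pi$ be the $L^2$ projection onto the span of $\{\varphi(x_t):\varphi\in\mathcal H,\ t\le n\}$. We apply it to vectors coordinatewise.

**Theorem B.3** (Linearity). *Every centered, square-integrable real statistic $T=\sum_kT_k(Z_k)$ satisfies*
$$\mathbb E\big(\mathbb E[T\mid D]-\Pi T\big)^2\le C\varepsilon\,\mathbb ET^2.$$

*Proof.* Let $g(D)$ satisfy $\mathbb Eg=0$, $\Pi g=0$ and $\mathbb Eg^2=1$. Put $h_k:=\mathbb E[g\mid Z_k]$ and $V=(V_t)_t:=\mathbb E\nabla H(F)$. Lems. B.1 and B.2 give
$$\sum_k\mathbb E\big(h_k-\langle V,X_k\rangle\big)^2\le C\delta.\tag{7}$$

Conditionally on $F$,
$$\mathbb E_F[g\,V_t(x_t)]=H(F)\langle V_t,f_t\rangle+\langle\nabla_tH(F),V_t\rangle+\int g_{\{t\}}V_tf_t\,dP_0.$$
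Sum over $t$ and take expectations. The left side vanishes because $\Pi g=0$. By Cauchy–Schwarz and Lem. B.2, the last terms total at most $\sqrt2\,\varepsilon\|V\|$ in absolute value. Hence
$$\sum_k\mathbb E\big[h_k\langle V,X_k\rangle\big]\le-\|V\|^2+\sqrt2\,\varepsilon\|V\|\le\varepsilon^2/2.$$
Expanding the square in Eq. (7) now gives $\sum_k\mathbb Eh_k^2\le C\delta+\varepsilon^2\le C\varepsilon$.

We may take each $T_k$ centered. Then
$$\mathbb E[gT]=\sum_k\mathbb E[h_kT_k]\le(C\varepsilon\,\mathbb ET^2)^{1/2}.$$
Choose $g$ proportional to $\mathbb E[T\mid D]-\Pi T$. □

### B.3 GAUSSIAN COUPLING

**Lemma B.4.** *Let $X$ be as in Lem. B.1, and let $W$ be an independent standard Gaussian. Put $Y:=X+W$ and $\Lambda:=\operatorname{Cov}Y$. There is a coupling with $G\sim\mathcal N(0,\Lambda)$ such that $\operatorname{Cov}(Y-G)\preceq C\delta\Lambda$.*

*Proof.* For bounded $g$, the function $H(x):=\mathbb Eg(x+W)$ is entire. Its Hermite expansion gives
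$$\sum_{q\ge1}\|\nabla^qH(x)\|^2/q!=\operatorname{Var}g(x+W).$$
Lem. B.1 therefore yields $[\![r]\!]^2\le C\delta\operatorname{Var}g(Y)$, with $V=\mathbb E[g(Y)W]$. By continuity, this holds for every square-integrable $g(Y)$.

Suppose that $g$ has unit variance and is orthogonal to all affine functions of $Y$. Then
$$0=\mathbb E[gY]=\Lambda V+\sum_k\mathbb E[r_kX_k].$$
Taking the inner product with $V$ and applying Cauchy–Schwarz gives
$$\|\Lambda^{1/2}V\|^2\le C\delta.\tag{8}$$

Let $U:=\Lambda^{-1/2}Y$ have density $\pi_0$, and define
$$\xi:=-\nabla\log\pi_0(U)-U=\Lambda^{1/2}\mathbb E[W\mid Y]-U.$$
The vector $\xi$ is orthogonal to affine functions of $Y$, because $\mathbb E[\Lambda^{1/2}WU^\top]=I$. For a unit vector $z$ and $g:=\langle z,\xi\rangle$, we have $\mathbb Eg^2=\langle z,\Lambda^{1/2}\mathbb E[gW]\rangle$. Eq. (8) thus gives $\operatorname{Cov}\xi\preceq C\delta I$.

Let $\pi_s$ be the density of $U_s:=e^{-s}U+\sqrt{1-e^{-2s}}\,W'$, with $W'$ an independent standard Gaussian. Both $e^s(\xi+U)$ and $W'/\sqrt{1-e^{-2s}}$ have conditional mean $-\nabla\log\pi_s(U_s)$ given $U_s$. Averaging them with weights $e^{-2s}$ and $1-e^{-2s}$ gives
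$$\xi_s(y):=-\nabla\log\pi_s(y)-y=e^{-s}\,\mathbb E[\xi\mid U_s=y].$$

The Fokker–Planck equation is $\partial_s\pi_s+\nabla\cdot(\pi_s\xi_s)=0$. Each $\pi_s$ is a Gaussian convolution of a compactly supported law, with uniformly nondegenerate covariance, so $\xi_s$ is uniformly Lipschitz. The solution of $\dot y_s=\xi_s(y_s)$ with $y_0=U$ therefore has law $\pi_s$.

For unit $z$ we have $\|\langle z,\dot y_s\rangle\|_{L^2}\le e^{-s}\sqrt{C\delta}$. Hence $y_s$ converges in $L^2$ to a standard Gaussian $y_\infty$, and $\operatorname{Cov}(y_\infty-U)\preceq C\delta I$. Take $G:=\Lambda^{1/2}y_\infty$. □

*Proof of Thm. 4.1.* By Thm. B.3, it suffices to couple $\Pi f_{\rm tar}$.

**The linear predictor.** Work in an orthonormal eigenbasis of $\Sigma$, whose eigenvalues lie in $[0,1]$. Variables attached to different eigenvectors are uncorrelated. For an eigenvector $\varphi$ with eigenvalue $\lambda>0$ and for $s\ne t$,
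$$\mathbb E\varphi(x_t)^2=1,\quad\mathbb E[\varphi(x_s)\varphi(x_t)]=\lambda\langle a_s,a_t\rangle,\quad\mathbb E[\langle f_{\rm tar},\varphi\rangle\varphi(x_t)]=\lambda\langle b,a_t\rangle.\tag{9}$$
Thus $\Pi\langle f_{\rm tar},\varphi\rangle=\sum_t\zeta_t\varphi(x_t)$, where $\zeta$ minimizes
$$\lambda\Big\|b-\sum_t\zeta_ta_t\Big\|^2+\sum_t\big(1-\lambda\|a_t\|^2\big)\zeta_t^2.$$
Comparison with $\zeta=0$ gives $\|b-\sum_t\zeta_ta_t\|\le\|b\|$. The normal equations then give $|\zeta_t|\le2\lambda\varepsilon\|b\|$.

Put $E(\zeta):=\lambda\|\sum_t\zeta_ta_t\|^2+\|\zeta\|^2$, which is the quadratic form in Eq. (2). The quadratic part of the objective above lies between $(1-\varepsilon^2)E$ and $E$. At the minimizer its value is the variance of the predictor. It follows that
$$E(\zeta)=(1+O(\varepsilon^2))\,v_\omega(\lambda),\qquad E(\zeta)\le2\lambda\|b\|^2.\tag{10}$$

Let $R_t$ be the diagonal operator with entries $\zeta_t/(\sqrt\lambda\|b\|)$, and zero on $\ker\Sigma$. Define $R:\mathcal H^n\to\mathcal H$ by $Ry:=\sum_tR_ty_t$. Let $Y_t\in\mathcal H$ represent evaluation at $x_t$, so that $\langle Y_t,\varphi\rangle=\varphi(x_t)$ and $\mathbb E[Y_t\mid F]=f_t$. Then
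$$\Pi f_{\rm tar}=\|b\|\Sigma^{1/2}RY,\qquad R(I+\operatorname{Cov}F)R^*\preceq2I.\tag{11}$$
The bound $\mathbb EZ_k(x)^2\le1$ says that $\|\Sigma^{1/2}Y_t\|\le1$, so $\|R_tY_t\|\le2\varepsilon$. Write $U\approx U'$ when $\mathbb E(U-U')^{\otimes2}\preceq C\varepsilon I$.

**Replacing the sampling noise.** Condition on $F$, and put $\Omega_t:=\operatorname{Cov}(Y_t\mid F)$. The vectors $R_t(Y_t-f_t)/\sqrt\varepsilon$ are independent and centered, with squared norms at most $16\varepsilon$. Apply Lem. B.4 to them, rescale by $\sqrt\varepsilon$, and average over $F$ using $\mathbb E\Omega_t\preceq I$. The auxiliary noise has covariance $\varepsilon I$ and can be dropped from both sides. This gives
$$R(Y-F)\approx\sum_tR_t\Omega_t^{1/2}W_t,$$
where $W=(W_t)_t$ is standard Gaussian given $F$, and hence independent of $F$.

We have $\langle\varphi,\Omega_t\varphi\rangle=\int\varphi^2(1+f_t)\,dP_0-\langle f_t,\varphi\rangle^2$. Therefore
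$$\|(\Omega_t-I)\varphi\|\le\|f_t\varphi\|_{L^2(P_0)}+\|f_t\|^2\|\varphi\|.$$
Since $\mathbb Ef_t(x)^2\le\varepsilon^2$ and $\mathbb E\|f_t\|^4\le3\varepsilon^4$,
$$\mathbb E(\Omega_t^{1/2}-I)^2\preceq\mathbb E(\Omega_t-I)^2\preceq C\varepsilon^2I.$$
It follows that $RY\approx R(F+W)$.

**Replacing the skills.** Apply Lem. B.4 to $F+W$. By Eq. (11), $R(F+W)\approx RG'$ with $G'\sim\mathcal N(0,I+\operatorname{Cov}F)$. The Gaussian $\|b\|\Sigma^{1/2}RG'$ has independent coordinates with variances $E(\zeta)$. By Eq. (10), rescaling each coordinate by $1+O(\varepsilon^2)$ gives the law $\mathcal N(0,v_\omega(\Sigma))$. The total error has second moment at most $C\varepsilon\|b\|^2\Sigma=C\varepsilon\operatorname{Cov}f_{\rm tar}$. □

### B.4 COMPARING MIXTURES AND SCHEDULES

**Lemma B.5.** *If $v_\omega(\lambda)\le v_{\omega'}(\lambda)+\varepsilon\lambda\|b\|^2$ at every eigenvalue of $\Sigma$, then $\omega'$ dominates $\omega$.*

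*Proof.* Put $v_0:=\min(v_\omega,v_{\omega'})$. Take independent centered Gaussians $G_0,G_1,G_2$ with covariances $v_0(\Sigma)$, $(v_\omega-v_0)(\Sigma)$ and $(v_{\omega'}-v_0)(\Sigma)$. Using the couplings of Thm. 4.1 with independent randomness, draw $D$ given $G:=G_0+G_1$ and draw $D'$ given $G':=G_0+G_2$.

Since $G_2$ is independent of $D$,
$$\xi:=\mathbb E[m_{\omega'}(D')\mid D]-m_\omega(D)=\mathbb E\big[(m_{\omega'}(D')-G')-G_1+(G-m_\omega(D))\,\big|\,D\big].$$
Thus $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le C\varepsilon\tau^2$.

Let $\mathsf Q$ be the conditional law of $D$ given $D'$. Apply it to a real training set drawn from $\omega'$. The output has exactly the law of a training set from $\omega$, and the posterior mean of $f_{\rm tar}$ given the output is $m_\omega+\xi$. The difference in Eq. (4) is therefore $|\mathbb E\langle\xi,\ell_{\hat\theta}-\ell_{\theta_0}\rangle|$. Cauchy–Schwarz completes the proof. □

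**Lemma B.6.** *The mixture $p_\gamma$ is continuous in $\gamma$, satisfies $\mu_{p_\gamma}>\gamma$, and maximizes $(\mu_w-\gamma)/\sigma_w$ over $\Delta_N$. For $\gamma$ close to $\beta_{\max}$, its return equals $\beta_{\max}$.*

*Proof.* Write $u=yw$ with $y\ge0$ and $w\in\Delta_N$. Minimizing Eq. (1) over $y$ gives $-(\mu_w-\gamma)_+^2/(2\sigma_w^2)$. This proves the maximizing property, and shows that $u_\gamma\ne0$ and $\mu_{p_\gamma}>\gamma$.

By strong convexity, $u_\gamma$ is continuous, and it tends to zero as $\gamma\uparrow\beta_{\max}$. Each active index satisfies $(Ku_\gamma)_i=\beta_i-\gamma$. Near the endpoint, this forces $\beta_i=\beta_{\max}$. □

*Proof of Thm. 4.2.* For nonnegative returns, Eq. (3) is nondecreasing in the pair $(\mu_w,\mu_w/\sigma_w)$. If $\mu_w\le\mu_{p_0}$, take $\gamma=0$. Otherwise Lem. B.6 supplies $\gamma$ with $\mu_{p_\gamma}=\mu_w$, and its maximizing property gives $\sigma_{p_\gamma}\le\sigma_w$. In both cases $v_w\le v_{p_\gamma}$, so Lem. B.5 applies.

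For Eq. (5), it suffices to consider algorithms with $\mathcal R(\mathcal A,w)\le L_0(\theta_0)$, since returning $\theta_0$ achieves that value. Put $y^2:=\mathbb E\|\ell_{\hat\theta}-\ell_{\theta_0}\|^2$. Then
$$y^2/B\le\mathbb EL_0(\hat\theta)-L_0(\theta_0)\le\tau y.$$
Hence $\Gamma=\tau y\le B\tau^2$, and Eq. (4) gives the claim. □

*Proof of Thm. 4.3.* In Eq. (2), $\|u\|_1^2\le n\|\zeta\|^2$. Every schedule of length $n$ thus satisfies
$$v_\omega(\lambda)\le\lambda\max_u\Big\{2\beta^\top u-u^\top Ku-\frac{\|u\|_1^2}{n\lambda}\Big\}.\tag{12}$$
In (a), the mixture $u/\|u\|_1$ attains this bound with $\zeta_t=\|u\|_1/n$.

In (b), call the proposed schedule $\omega'$. Suppose that $2^{-j-1}\le\lambda\le2^{-j}$ with $j\le\lfloor\log_2n\rfloor$, and put $u:=u^j$. By Eq. (12),
$$v_\omega(\lambda)\le\lambda\big(2\beta^\top u-u^\top Ku-2^j\|u\|_1^2/n\big).$$
In $\omega'$, give each example from dataset $i$ the coefficient $u_i/n_i$. Then
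$$\|\zeta\|^2\le\|u\|_1^2/(2n)\le\lambda2^j\|u\|_1^2/n,$$
so $v_{\omega'}(\lambda)\ge v_\omega(\lambda)$. The remaining eigenvalues are at most $1/n$. For them, $v_\omega(\lambda)\le\lambda^2\sum_t\mu_{w_t}^2\le\varepsilon^2\lambda\|b\|^2$. Lem. B.5 proves both parts. □

### B.5 UNMODIFIED ALGORITHMS

*Proof of Thm. 4.4.* **(a)** The function $f_\perp:=f_{\rm tar}-(\mu_w/\sigma_w^2)f_w$ has loadings orthogonal to $a_w$, of norm at most $\|b\|$. By the calculation in Eq. (9), $\Pi f_\perp=0$. Thm. B.3 gives $\mathbb E\|\mathbb E[f_\perp\mid D]\|^2\le C\varepsilon\tau^2$. Since $\mathbb E\langle f_w,\ell_{\hat\theta}\rangle=-\Psi$, the quantity to be bounded is $|\mathbb E\langle f_\perp,\ell_{\hat\theta}-\ell_{\theta_0}\rangle|$. It is at most $C\sqrt\varepsilon\,\Gamma$.

**(b)** Build $f'_{w'}$ from an independent copy of the skills. For $s\in[0,\pi/2]$, put
$$f^s:=\cos(s)f_w+\sin(s)f'_{w'},\qquad F^s:=(f^s,\dots,f^s).$$
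Then $f^s\ge-\sqrt2/3>-1/2$, and $F^s$ is a sum of $2S$ independent vectors $X_k$ with $\|X_k\|^2\le\delta$. Because the two variances are equal, $F^s$ and its derivative $\dot F^s=\sum_k\dot X_k$ have zero cross-covariance.

Fix $s$ and a statistic $g$ with unit variance at $s$. Lem. B.2 gives
$$\mathbb E\|\nabla^{q+1}H(F^s)\|^2\le2^{q+1}(q+1)!\le2\cdot4^qq!.$$
Lem. B.1 thus applies to $\nabla H$, up to a constant factor. In its notation,
$$\frac{d}{ds}\mathbb E_sg=\mathbb E\langle\nabla H(F^s),\dot F^s\rangle=\mathbb E\langle VF^s,\dot F^s\rangle+\sum_k\mathbb E\langle r_k,\dot X_k\rangle.$$
The first term is zero, and the second is at most $C\sqrt{\delta n\sigma^2}$.

Taking $g$ proportional to the score bounds the Fisher information of the path by $C\delta n\sigma^2$. Let $\pi,\pi'$ be the two laws of $D$. Integrating along the path gives
$$h:=\|\sqrt\pi-\sqrt{\pi'}\|_2\le C\sqrt{\delta n\sigma^2}.$$
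The two laws of $(D,\hat\theta)$ are at the same distance, and we now use $\pi,\pi'$ for them.

Put $\psi(D):=\Sigma(I+(n-1)\sigma^2\Sigma)^{-1}\sum_tY_t$. By Eq. (9), $\mu_{w'}\psi$ equals $\Pi f_{\rm tar}$ under $w'$, and equals $\Pi(\mu_{w'}f_w/\sigma^2)$ under $w$. Since $|\mu_{w'}|/\sigma\le\|b\|$, we have $\mathbb E\|\mu_{w'}\psi\|^2\le\tau^2$ under both. Define
$$T:=L_0(\hat\theta)-L_0(\theta_0)+\mu_{w'}\langle\psi(D),\ell_{\hat\theta}-\ell_{\theta_0}\rangle.$$
By Thm. B.3 and part (a), the following hold up to errors $C\sqrt\varepsilon\,\overline\Gamma$:
$$\mathbb E_{w'}T=\mathcal R(\mathcal A,w')-L_0(\theta_0),\qquad\mathbb E_wT=\mathcal R(\mathcal A,w)-L_0(\theta_0)-\frac{\mu_{w'}-\mu_w}{\sigma^2}\Psi(\mathcal A,w).$$

Every statistic $A\ge0$ satisfies $\int A\,|\pi-\pi'|\le h(\|A\|_{L^2(\pi)}+\|A\|_{L^2(\pi')})$. Apply this to $|L_0(\hat\theta)-L_0(\theta_0)|$. For the last term of $T$, use Cauchy–Schwarz with respect to $|\pi-\pi'|$, and then apply the same inequality to $\|\ell_{\hat\theta}-\ell_{\theta_0}\|^2$. The result is $|\mathbb E_{w'}T-\mathbb E_wT|\le C\sqrt h\,\overline\Gamma$, which proves (b).

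**(c)** If $\sigma_w\le\sigma_{p_0}$, take $w':=(\sigma_w/\sigma_{p_0})p_0$. Otherwise, continuity gives $w'=p_\gamma$ with variance $\sigma_w^2$. In both cases Lem. B.6 gives $\mu_{w'}\ge\mu_w$. □

### B.6 FAILURE ABOVE THE THRESHOLD

*Proof of Thm. 4.5.* Take three groups of $s$ skills. Let $P_0$ be uniform on $d=\kappa s$ points, where $\kappa\ge2$ is an integer. With independent uniform points $j_k$, set
$$Z_k(x):=\sqrt d\,\big(\mathbf 1\{x=j_k\}-1/d\big).$$
The loadings are constant within each group:

| | group 1 | group 2 | group 3 |
|---|---|---|---|
| dataset 1 | $0$ | $0$ | $a_0$ |
| dataset 2 | $a_0$ | $2a_0$ | $0$ |
| target | $2b_0$ | $-b_0$ | $\sqrt\eta\,b_0$ |

Choose $a_0,b_0>0$ so small that all three densities lie in $[2/3,4/3]$. Assumption 3.1 then holds. Put $n:=\lceil\kappa^2/a_0^2\rceil$, so that $\delta\le5\kappa^2$.

For the quadratic score, the expected reduction in target loss is $\tau^2-\mathbb E\|\hat\theta-f_{\rm tar}\|^2$. The matrix $K$ is diagonal and $\beta_1>0=\beta_2$, so every $p_\gamma$ uses only dataset 1. Its samples are independent of groups 1 and 2, and group 3 carries at most $\eta\tau^2/5$ of the target variance. This proves the first claim.

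Let $N_1(x),N_2(x)$ count the skills of groups 1 and 2 located at $x$. Under dataset 2, the empirical frequency of $x$ gives a conditionally unbiased estimate of $N_1(x)+2N_2(x)$, with variance at most $2/(na_0^2)\le2/\kappa^2$. By Chebyshev's inequality, rounding recovers this integer except with probability $8/\kappa^2$.

Estimate $2N_1(x)-N_2(x)$ by $2$ if the rounded value is $1$, by $-1$ if it is $2$, and by $0$ otherwise. The estimate is exact when the rounding is correct and $N_*:=N_1(x)+N_2(x)\le1$. When $N_*\ge2$, its squared error is at most $18N_*(N_*-1)$, and $\mathbb E[N_*(N_*-1)]\le4/\kappa^2$. The mean squared error is therefore at most $C/\kappa^2$.

Multiplying by $b_0\sqrt d$ and centering gives $\hat\theta\in\mathcal H$. Since $\tau^2\ge2sb_0^2$,
$$\mathbb E\|\hat\theta-f_{\rm tar}\|^2\le\frac{Cb_0^2d}{\kappa^2}+\frac{\eta\tau^2}5\le\Big(\frac C\kappa+\frac\eta5\Big)\tau^2.$$
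Taking $\kappa$ to be a sufficiently large multiple of $\lceil1/\eta\rceil$ proves the second claim. □
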